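# Graph Discovery Without a Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon, Emek, Feldman and Tennenholtz showed that congestion lets one discover the edge weights of a known acyclic network from end-to-end costs. We show that it also reveals the network itself, even when the routes of the agents can be neither chosen nor seen. The hidden object is a directed acyclic graph with one source, one sink and $m$ positively weighted edges, no two of which lie on exactly the same paths. Routes are drawn by independent random choices at the vertices, they can be reused, and every edge is used with probability at least $p$. Given bounds on $m$ and $1/p$, a nonadaptive protocol with at most two agents per round recovers the graph, its weights and the routes, with high probability and in time polynomial in these bounds. The graph is recovered up to a path-preserving bijection of its edges, an ambiguity that cannot be removed.

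The protocol uses only the pairwise overlaps of routes and tolerates errors that are inverse polynomial relative to the smallest weight. It therefore also recovers such a network from end-to-end delay covariances, when edge delays are bounded and uncorrelated with variances bounded below. If agents can instead be given turn-by-turn directions and report exact costs, then $\Theta(m^2)$ rounds of at most two agents are necessary and sufficient. Without congestion, even finding a shortest path by such directions takes $2^{\Omega(m)}$ agents.

**Key words:** graph discovery, network tomography, congestion, multipath routing, tensor decomposition

## 1. Introduction

Imagine a dispatcher whose drivers all travel between the same two depots. Each driver has a habitual route, and the dispatcher knows neither the routes nor the roads. She can only decide who drives on which day and record how long the trips take. When two drivers slow each other down, she learns how much road they share. Can she draw a map?

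The same question arises in communication networks. A router that balances load picks the next hop by hashing a label in the packet header. The sender can repeat a route by repeating its label, but has no say in which route the label selects. There may be exponentially many routes, which split and rejoin along the way. Methods that infer a topology from pairwise measurements have mostly relied on the routes from a source forming a tree, and load balancing violates this assumption.

Alon et al. (2014) studied discovery through congestion when the topology is given and the protocol picks the path of every agent. We remove both assumptions.

### 1.1. The Model

A *network* is a directed acyclic graph (DAG) $G$, possibly with parallel edges, with a single source $s$, a single sink $t$ and weights $w(e)>0$. It has $n$ vertices and $m$ edges, and its smallest weight is $w_{\min}$. A *path* means an $(s,t)$-path. As in Alon et al., we require $G$ to be *edge distinguishable*: no two edges lie on exactly the same paths. Otherwise only the sum of their weights could be observed. Both $G$ and $w$ are hidden.

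**Costs.** Agents are sent in rounds, and each reports only its total cost. If $x$ agents use $e$ in a round, each pays $w(e)$ in the *independent* model, $xw(e)$ in the *routing* model, and $w(e)/x$ in the *shared* model.

The *overlap* of paths $P$ and $P'$ is $w(P\cap P')$. Following Alon et al. (Observation 1), send an agent along $P$ twice, first alone and then together with an agent on $P'$. Its cost changes by $w(P\cap P')$ under routing costs and by $-w(P\cap P')/2$ under shared costs. We call these two rounds an *overlap query*, and we allow $P=P'$. A query is *$\eta$-accurate* if its answer has an arbitrary additive error of at most $\eta$.

**Access.** We consider two ways of sending agents into an unknown network.

*Random routes.* Each vertex other than $t$ has a hidden probability distribution $(q_e)$ on its outgoing edges. For every label $i=1,2,\dots$, a hidden path $P_i$ is drawn independently by the resulting random walk from $s$, and stays fixed. An agent with label $i$ follows $P_i$. We put $p=\min_e\Pr[e\in P_1]$ and assume $p>0$.

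*Directions.* A *junction* is a vertex of out-degree at least two. Its exits are numbered $1,2,\dots$ in a hidden order. An agent receives a finite word of positive integers, and at the $k$th junction it meets, it takes the exit named by the $k$th letter. If that letter is missing or too large, it takes exit 1.

**Goal.** A *copy* of $G$ is a DAG with a single source and sink, together with a bijection between its edges and those of $G$ that maps paths onto paths. To *discover* $G$ is to output a copy and the weights of its edges. With random routes, nothing more can be asked.¹ If $G$ with an added edge from $t$ to $s$ is 3-connected, then every copy is isomorphic to $G$ or to its reversal, by the theorem of Whitney (1933).

### 1.2. Our Results

Table 1 lists the bounds. The main result is Theorem 2: every network can be discovered from the overlaps of $\mathrm{poly}(m,1/p)$ random routes, in polynomial time and with high probability. The protocol needs an upper bound on $m$ and $1/p$. No genericity of the weights or probabilities is assumed, and there is no restriction on depth or degree.

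| | Independent | Shared/Routing |
|---|---|---|
| **Random routes** | Discovery impossible [4] | $\le\mathrm{poly}(m,1/p)$ rounds [2]; $\Omega(1/p)$ labels [4] |
| **Directions** | Discovery impossible [4]; shortest path needs $2^{\Omega(m)}$ agents [6] | $O(m^2)$ rounds [5]; $\Omega(m^2)$ rounds [6] |

**Table 1.** Worst-case bounds for an unknown topology and exact reports. Bounds on rounds refer to at most two agents per round. Theorem numbers are in brackets.

The protocol is stable under noise, and this yields the same conclusion for delay covariances in place of congestion (Theorem 3). The independence of the routing decisions matters. If they are only pairwise independent, discovery under routing costs can be impossible (Theorem 4).

The main idea is the following. Overlaps reveal the characteristic vectors of the routes up to an unknown linear map. The moment generating function of these vectors is a sum over exponentially many paths. Its Legendre transform, however, has just one term for each edge and each internal vertex. The derivatives of the transform are therefore tensors of rank at most $2m$, and they can be computed from moments. Decomposing them gives a spanning tree's worth of information, from which the overlaps determine the rest of the graph.

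### 1.3. Related Work

Alon et al. (2014) discover the weights of a known edge distinguishable DAG in $m$ rounds. Fearnley et al. (2015) learn general cost functions, again on a known DAG.

Topology inference from overlaps is well understood for trees (Duffield and Lo Presti 2004, Bhamidi et al. 2010). Berkolaiko et al. (2018) treat many terminals, with one route per pair and with the routes at each terminal forming a tree. Rai and Modiano (2019) use interference between the routes of an overlay. Sabnis et al. (2018) give a heuristic for general networks. Smith et al. (2020) handle arbitrary routes using cumulants of unbounded order, and their exact algorithm takes exponential time. We know of no earlier polynomial-time guarantee for general multipath DAGs from pairwise measurements.

Under shared costs, the sum of the reports in a round is a coverage function of the set of routes used. Given exact reports and adaptive rounds with many agents, the algorithm of Chakrabarty and Huang (2012) thus recovers which routes share which edges. This approach is unavailable under routing costs, where every report is a linear combination of overlaps.

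Our problem is related to the Torelli theorem for graphs, by which the lattice of integer flows determines a bridgeless graph up to 2-isomorphism (Caporaso and Viviani 2010, Su and Wagner 2010). The reconstruction of Dancso and Garoufalidis (2016) uses the Voronoi cell of this lattice, which can have exponentially many facets. Su and Wagner start from a basis of fundamental cycles. Lemma 2 below is a weighted form of their Proposition 14, and our main task is to find such a basis.

For a chain of pairs of parallel edges, that task is an instance of learning a hidden parallelepiped (Frieze et al. 1996, Nguyen and Regev 2009). We decompose tensors by Jennrich's method with flattening (Leurgans et al. 1993, Bhaskara et al. 2014). The factorization of a Markov law into edge and vertex marginals is classical, and Loh and Wainwright (2013) used it with convex duality to study inverse covariance matrices of observed variables. Here the variables are themselves hidden, and we use higher derivatives to find them.

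### 1.4. Paper Structure

Section 2 sets up the algebra. Section 3 reconstructs a network from suitable coordinates on its flow space. Sections 4 and 5 find such coordinates from random routes and from directions, respectively.

## 2. Preliminaries

Let $\chi(P)\in\{0,1\}^{E(G)}$ be the characteristic vector of a path. These vectors span the space $F$ of real flows that are conserved at all internal vertices. Its dimension is $d=m-n+2\le m$ (Alon et al., Corollary 1). Overlaps are values of the inner product
$$\langle z,z'\rangle_w=\sum_e w(e)z(e)z'(e).$$
Without a subscript, inner products and vector norms are Euclidean and matrix norms are spectral. The pseudoinverse of $A$ is $A^+$.

**Arc functionals.** Form $\hat G$ by splitting each internal vertex $v$ into an arc that leads from its incoming edges to its outgoing edges, and adding a return arc from $t$ to $s$. This graph has $2n-2$ vertices and $m+n-1\le2m$ arcs. The new arcs have weight zero.

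Flows in $F$ correspond bijectively to circulations of $\hat G$, so the flow on an arc is a linear functional on $F$. We write $x_e$, $x_v$ and $x_0$ for the functionals of an edge, an internal vertex and the return arc. Let $\mathcal A$ be the set of *distinct* functionals obtained in this way. For $a\in\mathcal A$ we write $a(P)$ for $a(\chi(P))$, which is 0 or 1. Edge distinguishability says that the $x_e$ are distinct.

Cycles are undirected unless stated otherwise. The signed incidence vector of a cycle of $\hat G$ is a circulation, and gives an element of $F$ of norm at most $\sqrt m$.

**Lemma 1.** *Let $h$ be an edge on some cycle of a loopless multigraph $H$. There are cycles $C,C'$ through $h$ such that every edge of $C\cap C'$ lies on exactly the same cycles as $h$.*

*Proof.* Let $h=uv$. Call an edge $h'$ critical if it separates $u$ from $v$ in $H-h$. Then $\{h,h'\}$ is a cut of $H$, so a cycle contains both edges or neither. Give capacity 2 to critical edges and capacity 1 to the other edges of $H-h$. Every cut between $u$ and $v$ has capacity at least 2. An integral flow of value 2 gives two routes from $u$ to $v$ that share only critical edges. Close both with $h$. □

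**Corollary 1.** *For each $a\in\mathcal A$ there are $z,z'\in F$ of norm at most $\sqrt m$ such that $a(z)a(z')=1$ and $b(z)b(z')=0$ for every other $b\in\mathcal A$.*

*Proof.* Apply Lemma 1 to an arc $h$ with functional $a$, and orient both cycles along $h$. If $b(z)b(z')\ne0$, then an arc $h'$ with functional $b$ lies on the same cycles as $h$. The kernel of an arc functional is spanned by the cycles that avoid the arc. Hence $a$ and $b$ are proportional. Both take values 0 and 1 on paths, so $a=b$. □

**Frames.** A *frame* is a list $a_1,\dots,a_d$ of linearly independent members of $\mathcal A$. Let $z_1,\dots,z_d$ be the dual basis of $F$. The *Gram matrix* of the frame is $Q_{ij}=\langle z_i,z_j\rangle_w$. The *coordinates* of a path $P$ are $a_1(P),\dots,a_d(P)$, so that $\chi(P)=\sum_i a_i(P)z_i$.

Choose an arc $h_i$ with functional $a_i$ for each $i$. The remaining $2n-3$ arcs support no nonzero circulation, so they form a spanning tree $H_0$ of $\hat G$. Thus $z_i$ is the signed fundamental cycle $C_i$ of $h_i$. In particular, the matrix $(z_i(e))$ is totally unimodular.

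**Perturbation bounds.** We use four standard facts (Stewart and Sun 1990; for the form of (P2), Yu et al. 2015).

- **(P1)** Adding $E$ to a matrix moves each singular value by at most $\|E\|$. The same holds for eigenvalues when both matrices are symmetric.
- **(P2)** Let $K$ be positive semidefinite of rank $d$, with least positive eigenvalue $\lambda$. Let $\tilde U$ consist of the top $d$ orthonormal eigenvectors of a symmetric matrix $K+E$. The column space of $K$ has an orthonormal basis $U$ with $\|\tilde U-U\|\le3\sqrt d\,\|E\|/\lambda$.
- **(P3)** If $A$ and $B$ have equal rank, then $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$.
- **(P4)** If $A^{-1}JA$ is diagonal, then each eigenvalue of $J+E$ is within $\|A\|\|A^{-1}\|\|E\|$ of an eigenvalue of $J$.

Running times count real arithmetic operations, with eigenvalue and singular value decompositions treated as polynomial-time primitives.

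## 3. Discovery from a Frame

Both of our protocols end with the following computation.

**Theorem 1.** *Fix a frame of a network $G$. Suppose we are given the coordinates of a family of paths that spans $F$, and the entries of $Q$ to within a known error $0\le\varepsilon<w_{\min}/(6m^4)$. Then we can compute in polynomial time a copy of $G$, the given paths in this copy, and every weight to within $3m^4\varepsilon$.*

The first step is that, for fundamental cycles, pairwise overlaps determine triple overlaps. The argument is that of Su and Wagner (2010).

**Lemma 2.** *(a) If $e\in E(G)$ lies on $C_i$ and $C_j$, then $z_i(e)z_j(e)=\operatorname{sign}Q_{ij}$. Moreover, $w(C_i\cap C_j)=|Q_{ij}|$.*

*(b) For distinct $i,j,k$, the weight $w(C_i\cap C_j\cap C_k)$ equals $\min\{|Q_{ij}|,|Q_{ik}|,|Q_{jk}|\}$ if $Q_{ij}Q_{ik}Q_{jk}>0$, and equals zero otherwise.*

*Proof.* If $z_i(e)z_j(e)$ took both signs as $e$ varies, the matrix $(z_i(e))$ would have a $2\times2$ minor equal to $\pm2$. This proves (a).

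By (a), an edge of $G$ common to the three cycles makes the product in (b) positive. Conversely, suppose the product is positive. Change the signs of the three columns so that $Q_{ij},Q_{ik},Q_{jk}>0$. By (a), we can then change the signs of rows so that these columns have entries 0 and 1. If the triple overlap were smaller than all three pairwise overlaps, there would be rows $110$, $101$ and $011$. Their determinant is $\pm2$, a contradiction. □

*Proof of Theorem 1.* Nonzero entries of $Q$ have absolute value at least $w_{\min}$. We therefore know the sign of every entry, including which entries vanish. By Lemma 2 we know all pairwise and triple overlaps of the cycles to within $\varepsilon$.

**Finding the edges.** For $e\in E(G)$ let $S_k(e)=\{i\le k:e\in C_i\}$, and let $\mathcal S_k$ be the family of nonempty sets of this form. We compute $\mathcal S_k$ for $k=1,\dots,d$, starting from $\mathcal S_0=\emptyset$.

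Suppose $\mathcal S=\mathcal S_{k-1}$ is known. For $\alpha\in\mathbb R^{\mathcal S}$ and $i,j<k$, put
$$\Phi(\alpha)_{ij}=\sum_{S\ni i,j}\alpha_S .$$
We claim that
$$\max_S|\alpha_S|\le d^2\max_{i,j}|\Phi(\alpha)_{ij}|.\tag{1}$$

For each $S\in\mathcal S$ pick an edge $e_S$ with $S_{k-1}(e_S)=S$. Fix $S$, and apply Lemma 1 to $e_S$ in the graph $H_0+h_1+\dots+h_{k-1}$. Oriented along $e_S$, the two cycles are $z=\sum_{i<k}\zeta_iz_i$ and $z'=\sum_{i<k}\zeta'_iz_i$, with coefficients in $\{0,\pm1\}$. By Lemma 2(a), for every $S'\in\mathcal S$,
$$z(e_{S'})z'(e_{S'})=\sum_{i,j\in S'}\zeta_i\zeta'_j\operatorname{sign}Q_{ij}.$$
The left side is 1 if $S'=S$. Otherwise it is 0, since some $C_i$ with $i<k$ contains exactly one of $e_S,e_{S'}$. Multiplying by $\alpha_{S'}$ and summing gives
$$\alpha_S=\sum_{i,j<k}\zeta_i\zeta'_j\operatorname{sign}(Q_{ij})\,\Phi(\alpha)_{ij},$$
which proves (1).

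Now let $\alpha_S$ and $\beta_S$ be the total weights of the edges with $S_k(e)=S\cup\{k\}$ and with $S_k(e)=S$, respectively. Then
$$\Phi(\alpha)_{ij}=w(C_i\cap C_j\cap C_k),\qquad \Phi(\beta)_{ij}=w(C_i\cap C_j)-\Phi(\alpha)_{ij}.$$
These values are known to within $2\varepsilon$ each, hence to within $2d\varepsilon$ in Euclidean norm. Solve both systems by least squares. Orthogonal projection does not increase the error, so by (1) each $\alpha_S$ and $\beta_S$ is found to within $2d^3\varepsilon$. The edges with $S_k(e)=\{k\}$ have total weight $Q_{kk}-\sum_S\alpha_S$.

Every candidate member of $\mathcal S_k$ now has an estimated weight with error at most
$$\tau=(1+2d^3|\mathcal S|)\varepsilon\le3m^4\varepsilon<w_{\min}/2.$$
Its true weight is zero or at least $w_{\min}$. The candidates whose estimate exceeds $\tau$ are therefore exactly the members of $\mathcal S_k$. Only this family is passed to the next step, so errors do not accumulate.

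By Lemma 2(a), the set $S_d(e)$ determines $(z_1(e),\dots,z_d(e))$, and hence $x_e$, up to sign. The sign is fixed by nonnegativity on the given paths. Since the $x_e$ are distinct and nonzero, the members of $\mathcal S_d$ correspond bijectively to the edges. We have thus found every $x_e$ exactly and every weight to the stated accuracy. The functional $x_0$ is the unique one that equals 1 on all the given paths.

**Assembling the graph.** We now know the circulation space of $G$ with its return arc. Given the circulation space of a digraph, a connected digraph with that circulation space can be constructed in polynomial time. This is the recognition of network matrices (Schrijver 1986, Section 20.1). Construct such a digraph and delete its return arc. The result is acyclic, since $G$ supports no nonzero nonnegative circulation. In both graphs the paths are exactly the 0/1 circulations that use the return arc, with that arc removed. Hence the result is a copy of $G$. □

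## 4. Discovery with Random Routes

### 4.1. Upper Bound: General DAGs

**Theorem 2.** *There are an absolute constant $c$ and a randomized protocol with the following property. Let $G$ be a network with random routes. The protocol is given numbers $L\ge\max\{m,1/p,2\}$ and $0\le\eta\le w_{\min}/L^c$. It makes an $\eta$-accurate overlap query for each pair among $N\le L^c$ labels, and computes for $L^{O(1)}$ steps. With probability at least $1-1/L$, it outputs a copy of $G$, the routes of these labels in the copy, and every weight to within $6L^7\eta$.*

In particular, exact reports give exact weights under both the shared and the routing cost models.

**Outline.** The proof has four parts.

(i) We express certain low-rank tensors through the moments of a random route.

(ii) We estimate these tensors from overlaps, in an unknown coordinate system.

(iii) We read the values of arc functionals on the sampled routes from eigenvalues.

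(iv) We select a frame among these functionals and apply Theorem 1.

**From moments to arcs.** Identify functionals on $F$ with vectors of $F$ through the Euclidean inner product. Each $a\in\mathcal A$ is a sum of distinct coordinates, so $\|a\|\le\sqrt m$. Let $X=\chi(P_1)$, and put
$$M_k=\mathbb E X^{\otimes k},\qquad p_a=\mathbb E\,a(X)\in[p,1].$$
Let $\sigma_a$ be the number of edges $e$ with $x_e=a$ minus the number of internal vertices $v$ with $x_v=a$. Define
$$\mathcal A^*=\{a\in\mathcal A:\sigma_a\ne0\},\qquad T_k=\sum_{a\in\mathcal A^*}\frac{\sigma_a}{p_a^{k-1}}\,a^{\otimes k}.$$

**Lemma 3.** *As operators on $F$, we have $T_2=M_2^{-1}$. Each of $T_4,T_5$ is a fixed linear combination of tensor contractions of $M_2^{-1},M_3,M_4,M_5$. These formulas do not depend on $G$, on $q$ or on the dimension. They remain valid if $X$ is replaced by $RX$ and each $a$ by $R^{-\top}a$, for any invertible linear map $R$.*

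*Proof.* For $\theta\in F$, set $M_k(\theta)=\mathbb E[X^{\otimes k}\exp\langle\theta,X\rangle]$ and $y=M_1(\theta)$. With $r_e=q_e\exp(\theta_e)$, we have
$$y=\sum_P\chi(P)\prod_{e\in P}r_e.$$
Let $\varphi(v)$ be the sum of $\prod r_e$ over the directed walks from $s$ to $v$, and let $\psi(v)$ be the same sum from $v$ to $t$. Thus $\varphi(s)=\psi(t)=1$. For an edge $e=(u,u')$ and an internal vertex $v$,
$$x_e(y)=\varphi(u)r_e\psi(u'),\qquad x_v(y)=\varphi(v)\psi(v).$$
Along a path $P$ these factors cancel:
$$\prod_{e\in P}r_e=\frac{\prod_{e\in P}x_e(y)}{\prod_{v\text{ internal to }P}x_v(y)}.$$
Taking logarithms gives
$$\langle\theta,\chi(P)\rangle+\sum_{e\in P}\log q_e=\sum_a\sigma_a\,a(P)\log a(y).$$
Both sides are linear in $\chi(P)$, and the path vectors span $F$. Hence, for a constant vector $\theta_0$,
$$\theta=\theta_0+\sum_a\sigma_a\log(a(y))\,a.\tag{2}$$

Write $T_k(\theta)=\sum_a\sigma_a\,a(y)^{1-k}a^{\otimes k}$, so that $T_k(0)=T_k$. The derivative of $y$ with respect to $\theta$ is $M_2(\theta)$. Differentiating (2) therefore gives $I=T_2(\theta)M_2(\theta)$.

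Let $\partial=M_2(\theta)^{-1}\nabla_\theta$, which is differentiation with respect to $y$. Since $\partial\,a(y)=a$,
$$T_{k+1}(\theta)=-\frac{\partial T_k(\theta)}{k-1}\qquad(k\ge2).$$
Start from $T_2=M_2^{-1}$ and apply this three times, using
$$\nabla M_k=M_{k+1},\qquad \nabla M_2^{-1}=-M_2^{-1}(\nabla M_2)M_2^{-1}.$$
Setting $\theta=0$ gives the formulas. Equation (2) keeps its form when $y$ is mapped by $R$ and $\theta,\theta_0,a$ by $R^{-\top}$, so the same derivation applies in the new coordinates. □

**Corollary 2.** *The set $\mathcal A^*$ contains a frame, and $M_2\succeq pI$ on $F$.*

*Proof.* Since $T_2$ is invertible, $\mathcal A^*$ spans $F$. Also $T_2=M_2^{-1}$ is positive definite, and
$$\langle z,T_2z\rangle=\sum_e\frac{z(e)^2}{p_{x_e}}-\sum_v\frac{x_v(z)^2}{p_{x_v}}\le\frac{\|z\|^2}{p}.\qquad□$$

Many edges may be missing from $\mathcal A^*$. For example, the only edge entering an internal vertex cancels against that vertex. Theorem 1 will recover the missing edges.

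**Estimating the tensors.** Let $\xi=L^{-c_1}$, where $c_1$ is a large constant to be fixed, and let $N=\lceil5\xi^{-2}\ln L\rceil$. Call a quantity *bounded* if it is at most $L^{O(1)}$, and *small* if it is at most $L^{O(1)}\xi$. Here the exponents are absolute and do not depend on $c_1$. We choose $c$ after $c_1$, large enough that $N\le L^c$ and $\sqrt N\eta/w_{\min}\le\xi$.

Put $X_i=\chi(P_i)$ and $\hat M_k=N^{-1}\sum_iX_i^{\otimes k}$. By Hoeffding's inequality, all entries of $\hat M_2,\dots,\hat M_5$ are within $\xi$ of their means, except with probability at most
$$8m^5\exp(-2N\xi^2)\le1/(2L).$$
Assume from now on that this holds. By Corollary 2 and $\|X_i\|^2\le m$, on $F$ we have
$$I/(2L)\preceq\hat M_2\preceq LI.\tag{3}$$
In particular, the sampled routes span $F$.

Let $K_{ij}=\langle X_i,X_j\rangle_w$, and let $\tilde K$ be the symmetric matrix of answers, so that $\|\tilde K-K\|\le N\eta$. The column space of $K$ consists of the vectors $(\ell(X_i))_{i\le N}$, where $\ell$ is a functional on $F$. By (3), $K$ has rank $d$ and its positive eigenvalues are at least $Nw_{\min}/(2L)$. By (P1), exactly $d$ eigenvalues of $\tilde K$ exceed $N\eta$.

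The protocol forms the matrix $\tilde U$ of the corresponding eigenvectors. Let $\tilde Y_i\in\mathbb R^d$ be the $i$th row of $\sqrt N\tilde U$. Define $Y_i$ in the same way from the basis $U$ given by (P2). Then $\|\tilde Y_i-Y_i\|$ is small, by the choice of $c$.

The description of the column space shows that $Y_i=RX_i$ for an invertible linear map $R$. Orthonormality gives $R\hat M_2R^\top=I$, so by (3),
$$\|R\|\le\sqrt{2L},\qquad\|R^{-1}\|\le\sqrt L.\tag{4}$$
The map $R$ is unknown to the protocol and depends on the sample. We regard it as fixed from here on.

By (4), the tensors $R^{\otimes k}M_k$ for $2\le k\le5$ are bounded, and the empirical moments of the $\tilde Y_i$ approximate them with small error. The matrix $RM_2R^\top$ is within a small error of $I$, so inversion also preserves small error. Substituting the empirical moments into Lemma 3 therefore gives $T_4$ and $T_5$, in the new coordinates, with small error.

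**Reading off the arcs.** In this part of the proof we write $a$ for $R^{-\top}a$. Thus $\|a\|\le L$ and $\langle a,Y_i\rangle=a(P_i)$.

Let $\Gamma$ be the matrix with columns $a\otimes a$ for $a\in\mathcal A^*$. It has at most $2L$ columns. For any coefficient vector $\alpha$, Corollary 1 and (4) give
$$|\alpha_a|=|\langle\Gamma\alpha,\,Rz\otimes Rz'\rangle|\le2L^2\|\Gamma\alpha\|.$$
Hence $\Gamma$ has full column rank and $\|\Gamma^+\|^2\le8L^5$.

For $g\in\mathbb R^d$, let $T_5[g]$ be the contraction of $T_5$ with $g$ in one index. As $d^2\times d^2$ matrices,
$$T_4=\Gamma\Delta\Gamma^\top,\qquad T_5[g]=\Gamma\Lambda(g)\Delta\Gamma^\top,$$
where $\Delta$ and $\Lambda(g)$ are diagonal, with entries $\sigma_a/p_a^3$ and $\lambda_a(g)=\langle a,g\rangle/p_a$. Since $T_4^+=(\Gamma^+)^\top\Delta^{-1}\Gamma^+$, we obtain
$$J(g):=T_5[g]\,T_4^+=\Gamma\Lambda(g)\Gamma^+.\tag{5}$$
The eigenvalues of $J(g)$ are thus the numbers $\lambda_a(g)$, together with zero on the orthogonal complement of the columns of $\Gamma$. Appending an orthonormal basis of that complement to $\Gamma$ gives a diagonalizing matrix with bounded condition number.

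The $\sigma_a$ are nonzero integers, so $\|T_4^+\|\le8L^5$. The protocol discards the singular values below $1/(16L^5)$ from its estimate of $T_4$. By (P1), the result has the correct rank and still has small error. By (P3), its pseudoinverse approximates $T_4^+$ with small error. So the protocol can approximate $J(g)$ with small error whenever $g$ is bounded and is known with small error.

Now draw a standard Gaussian vector $g\in\mathbb R^d$. By Markov's inequality, $\|g\|\le2L$ except with probability $1/(4L)$.

Consider the vectors $a/p_a$, $a\in\mathcal A^*$, together with the zero vector. For any two of them there is a path $P$ such that one has inner product 0 with $R\chi(P)$ and the other has inner product at least 1. Since $\|R\chi(P)\|\le2L$, the two vectors are at distance at least $1/(2L)$. The probability that their inner products with $g$ differ by less than $\gamma$ is therefore at most $2L\gamma$. There are at most $3L^2$ pairs. Taking $\gamma=1/(24L^4)$, we see that, except with probability $1/(4L)$, the numbers $\lambda_a(g)$ are at least $\gamma$ apart from each other and from zero.

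Assume both events, and put $\delta=\gamma/(10L)$. For every label $i\le N$,
$$\lambda_a(g+\delta Y_i)-\lambda_a(g)=\frac{\delta\,a(P_i)}{p_a}.\tag{6}$$
This shift is zero if $a(P_i)=0$, and lies in $[\delta,\gamma/10]$ if $a(P_i)=1$. In particular, the shifts do not change the order of the $\lambda_a$.

The protocol computes the eigenvalues of its estimates of the $N+1$ matrices $J(g)$ and $J(g+\delta Y_i)$. Fix $c_1$ large enough for the preceding estimates and so that the bound in (P4) is less than $\delta/4$. For each true matrix, the open discs of radius $\delta/4$ about its distinct eigenvalues are disjoint. Apply (P4) along the segment from the true matrix to its estimate. By continuity, each disc about a $\lambda_a$ contains exactly one computed eigenvalue, and all other computed eigenvalues lie in the disc about zero.

The protocol discards eigenvalues of modulus less than $\gamma/2$ and sorts the rest by real part. A given position corresponds to the same $a\in\mathcal A^*$ in all $N+1$ lists. By (6), the entry in that position moves by more than $\delta/2$ from $g$ to $g+\delta Y_i$ if and only if $a(P_i)=1$. The protocol has now found the 0/1 matrix $(a(P_i))_{i\le N,\,a\in\mathcal A^*}$ exactly.

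**Completing the proof.** Return to the original coordinates. By Corollary 2 and (3), this matrix has rank $d$. Select $d$ independent columns, forming a matrix $B$. They correspond to a frame $a_1,\dots,a_d$, and the rows of $B$ are the coordinates of the sampled routes. Hence
$$K=BQB^\top,\qquad Q=B^+K(B^+)^\top.$$

For $\alpha\in\mathbb R^d$, put $\ell=\sum_j\alpha_ja_j$. By (3), $\|B\alpha\|^2\ge N\|\ell\|^2/(2L)$. Also $\alpha_j=\ell(z_j)$ and $\|z_j\|^2\le m$, so $\|\alpha\|^2\le L^2\|\ell\|^2$. Therefore $\|B^+\|^2\le2L^3/N$.

Replacing $K$ by $\tilde K$ thus gives $Q$ to within $\varepsilon=2L^3\eta$. For large $c$ this is less than $w_{\min}/(6m^4)$. Theorem 1 now returns the copy, the routes, and the weights to within $6L^7\eta$. The total probability of failure is at most $1/(2L)+1/(4L)+1/(4L)=1/L$. This proves Theorem 2. □

**Remark.** The congestion law need not be known, or be the same on all edges. Suppose edge $e$ charges each of its $x$ users $f_e(x)$, with $f_e(2)>f_e(1)$. The same two rounds then measure overlaps for the weights $f_e(2)-f_e(1)$, so the topology is discovered. With exact reports the uncongested cost of every path follows too, because the sampled routes span $F$.

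### 4.2. Upper Bound: Delay Covariances

Overlaps can also be measured through random fluctuations. Suppose that in each round every edge has a random delay in $[0,1]$, common to all its users and unaffected by load. The delay vectors of different rounds are independent and identically distributed, and are independent of the routes. Delays of distinct edges are uncorrelated.

**Theorem 3.** *Consider an edge distinguishable DAG with a single source and sink, with random routes and with delays as above. Suppose we know $L\ge\max\{m,1/p,2\}$ and a lower bound $\nu>0$ on the variances of the edge delays. For any $0<\varepsilon<1$, a protocol with two agents per round finds a copy of the DAG and every variance to within $\varepsilon$, with probability at least $1-2/L$. Its number of rounds and its running time are $\mathrm{poly}(L,1/\nu,1/\varepsilon)$.*

*Proof.* Let $w(e)$ be the variance of the delay of $e$. The covariance of the total delays of $P_i$ and $P_j$ is $w(P_i\cap P_j)$. If two rounds with these labels give reports $(A,B)$ and $(A',B')$, then $(A-A')(B-B')/2$ is an unbiased estimate of this covariance, of absolute value at most $m^2$.

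Take $\eta=\min\{\nu/L^c,\varepsilon/(6L^7)\}$. By Hoeffding's inequality, averaging polynomially many such estimates makes all the required overlaps $\eta$-accurate with probability at least $1-1/L$. Apply Theorem 2. □

### 4.3. Impossibility: Weaker Assumptions

**Theorem 4.** *(a) With fixed weights and independent costs, every topology admits weights for which all reports equal 1. Discovery is therefore impossible with either kind of access.*

*(b) For $p\le1/2$, a protocol that succeeds with probability $2/3$ whenever all edge probabilities are at least $p$ needs $\Omega(1/p)$ labels.*

*(c) Under routing costs, discovery is impossible if the choices made for a label at different vertices are only required to be pairwise independent. This holds even if the possible routes span $F$ and $p\ge1/4$.*

*Proof.* For (a), we use the weights from Theorem 6 of Alon et al. Number the vertices in topological order, and give an edge from $i$ to $j$ weight $(j-i)/(n-1)$. Every path has length 1.

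For (b), compare a single unit edge with two parallel unit edges of probabilities $1-p$ and $p$. With $k$ labels, the two executions can be coupled to agree except with probability $kp$. Hence $kp\ge1/3$.

For (c), take three pairs of parallel unit edges in series. Choose the route uniformly from $000,011,101,110$. The three choices are pairwise independent. These routes have length 3 and pairwise overlap 1, so they are linearly independent and span the four-dimensional flow space.

Compare this with one unit edge followed by four equally likely parallel edges of weight 2. Its four routes have the same lengths and overlaps. Under routing costs, a report is the sum of the overlaps of the agent's route with the routes of all agents in the round. The two networks are therefore indistinguishable, although one has six edges and the other has five. □

## 5. Discovery with Directions

Directions let us reach edges that a random route would almost never use, and they remove the dependence on $p$.

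### 5.1. Upper Bound: General DAGs

**Theorem 5.** *With directions and exact reports, a deterministic polynomial-time protocol discovers every network in $O(m^2)$ rounds of at most two agents, under shared or routing costs. It needs no bound on $m$.*

*Proof.* Call an edge *default* if it is exit 1 of a junction or the only edge leaving its tail. There are $n-1$ default edges. For a word $u$, let $P(u)$ be its path. Let $v(u)$ be the first junction reached after all letters of $u$ are used, or $t$ if there is none. For $j\ge2$, put
$$D(u,j)=\chi(P(uj))-\chi(P(u)).$$

This vector is zero unless $v(u)$ is a junction with a $j$th exit $e$. In that case it depends only on $e$. It has $x_e=1$ and $x_0=0$, and it vanishes on every other nondefault edge. The path of the empty word has $x_0=1$ and uses only default edges. Thus $x_0$ and the functionals of the $d-1$ nondefault edges form a frame, and we have exhibited its dual basis.

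A combination of boundedly many path vectors can be tested for being zero with $O(1)$ overlap queries, by computing its $w$-norm. This lets us find the number of exits of $v(u)$. It also tests whether $v(u)=v(u')$, which holds exactly when $D(u,2)=D(u',2)$.

Now run a breadth-first search, keeping one word per junction as in automaton learning (Angluin 1987). Extend each kept word by each of its exits, and compare the result with $t$ and with the junctions already found. This finds all junctions with $O(mn)$ queries.

Another $O(d^2)$ queries give the Gram matrix of the frame. We know which exits are used by the empty word and by each extension of a kept word, so we know the coordinates of their paths. These paths span $F$, because $P(u)=P(u1)$ and so their span contains the dual basis. Apply Theorem 1 with $\varepsilon=0$. □

### 5.2. Lower Bounds

**Theorem 6.** *Consider randomized protocols that use directions and succeed with probability at least $2/3$.*

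*(a) With at most two agents per round, discovery requires $\Omega(m^2)$ rounds in the worst case, under shared or routing costs.*

*(b) Under independent costs, finding the directions of a shortest path requires $2^{\Omega(m)}$ agents in the worst case.*

*Proof.* For (a), let $G_0$ consist of $k$ parallel edges of weight 2. Obtain $G_{ij}$ by replacing exits $i$ and $j$ with unit edges to a new vertex, and joining that vertex to $t$ by a unit edge. The two networks give the same reports unless a round uses both exits $i$ and $j$. If the protocol runs for $r$ rounds on $G_0$, some pair is used together with probability at most $r/\binom k2$. Hence $r\ge\binom k2/3$.

For (b), we use a combination lock (Moore 1956). Take vertices $s=u_0,u_1,\dots,u_{k-1}$ and $v_1,\dots,v_{k-1}$, and put $u_k=v_k=t$. Both exits of $v_i$ lead to $v_{i+1}$. One exit of $u_i$, chosen uniformly and independently, leads to $u_{i+1}$, and the other leads to $v_{i+1}$. The chosen exit of $u_{k-1}$ has weight 1, and all other edges have weight 2.

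This graph has $4k-2$ edges. It is edge distinguishable because every vertex other than $t$ has two exits. One uniformly random word of $\{1,2\}^k$ costs $2k-1$, and all the others cost $2k$. With $r$ agents and a final guess, the probability of success is at most $(r+1)/2^k$. □

## 6. Discussion

For acyclic networks, the pairwise measurements that reveal the weights of a known graph also reveal an unknown graph. Several questions remain.

The polynomial in Theorem 2 has a large degree, which we have not tried to reduce. It would be interesting to know whether about $m/p$ labels suffice for an efficient protocol.

Our results concern one source and one destination. With several destinations, each with its own forwarding probabilities, Theorem 2 recovers the DAG of each destination separately. We do not know when overlaps determine how these DAGs share edges.

Finally, we have not treated undirected graphs in which an edge is used in both directions. There the vectors of edge usage no longer obey flow conservation, and our derivation of (2) does not apply.

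## Endnotes

1. Transfer the numbers $q_e$ to a copy, and let $\psi(v)$ be the sum of their products over the directed walks from $v$ to its sink. Giving an edge $e=(u,v)$ the probability $q_e\psi(v)/\psi(u)$ reproduces the distribution of routes. The copy, with the same weights, then produces the same distribution of reports.
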